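# Fair Selection Hyper-heuristics Can Provably Solve Matroid Intersection and Find Its Rank–Cost Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract** Selection hyper-heuristics can speed up evolutionary multi-objective optimization exponentially, but the known examples are functions constructed for that purpose. This paper shows that a problem-independent heuristic selection method exactly solves matroid intersection, which includes bipartite matching and arborescence problems. One matroid is a hard constraint, the rank in the other is an objective, and the search starts from the empty set. The low-level heuristics are the $n$ one-bit flips, and selection is fair: the acceptable flip that has been applied least often is applied next. We prove that this rule finds an optimum of every unweighted instance in $O(n^3)$ evaluations. We then consider $d$ rank objectives on disjoint groups of elements, together with one linear cost with coefficients in $\{1,\dots,W\}$. A cost-aware, non-elitist version of the rule finds the entire Pareto front $F$ in $O(d|F|n^3\log(nW))$ evaluations. In contrast, there are bipartite instances, with and without costs, on which GSEMO needs $2^{n^{\Omega(1)}}$ evaluations with high probability. This holds for every adaptive mixture of selection mechanisms, unbiased mutation operators, and elitist or strict elitist acceptance chosen from objective values.

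## 1 Introduction

A selection hyper-heuristic decides, during a run, which of several low-level heuristics to apply next. The aim is a method that solves whole classes of problems without being redesigned for each. Qian, Tang and Zhou [22] gave the first theoretical support for this approach in multi-objective optimization. For each of the three components of the algorithm GSEMO (selection, mutation and acceptance), they exhibited a bi-objective function on which mixing two heuristics is exponentially faster than using either one. Their experiments also indicated that the way of mixing matters. Each function, however, was built for the heuristics being mixed. It remained open whether heuristic selection makes a classical problem class tractable, and which selection method would do so.

Single-objective theory has developed considerably since the analysis of Lehre and Özcan [15]. Random gradient and reinforcement learning methods attain the best running time achievable with their operators on LeadingOnes [6,16,20], and switching between acceptance rules is very effective on Jump and Cliff [1,17]. These results also concern benchmark functions. For scheduling, a mixture of mutation operators is known to give an approximation scheme [18].

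Among classical problems, the known guarantees for general-purpose heuristics change sharply between one matroid and two. For one matroid, evolutionary algorithms (EAs) find minimum weight bases [24] and the extreme points of multi-objective versions [5,19]. For two matroids, the guarantees are approximate: a ratio of $1-\varepsilon$ in time $n^{O(1/\varepsilon)}$ without weights, and $1/2$ with weights [24]. Exact optimization can take exponential expected time already for bipartite matching, both for the (1+1)-EA [12] and for simulated annealing [25].

In this paper, we show that heuristic selection overcomes this obstacle. The analysis in [22] uses fairness counters [10,14] to choose among *parents*. We attach such counters to the *mutation operators*. In the formulation of Definition 2, and starting from the empty set, we prove the following.

- Applying the least-used acceptable one-bit flip solves unweighted matroid intersection in $O(n^3)$ evaluations. It reaches the ratio $1-\varepsilon$ in $O(n^2/\varepsilon)$ evaluations (Theorem 2).
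- With $d$ rank objectives on disjoint groups and one positive integer linear cost, a version that also takes cost into account finds the entire Pareto front. Its running time is polynomial in the input size and the size of the front (Theorem 5).
- Mixed strategies of the kind studied in [22] need exponential time on bipartite instances of both problems. This holds even with all unbiased mutation operators and arbitrary learning (Theorems 1 and 4).

The multi-objective result rests on a structural fact (Theorem 3). On regions defined by two matroids, the move that the rule selects among its $n$ neighbors is nearly the best move in the *whole region*. To our knowledge, these are the first exact polynomial-time guarantees for a general-purpose search heuristic on all instances of matroid intersection.

Penalizing frequently used moves is an old idea. It appears in the long-term memory of tabu search [13] and in local search for satisfiability [21], and the choice function of [4] similarly favors neglected heuristics. Our proofs show that such counters behave like the prices of an auction algorithm. They borrow weight splitting [8], $\varepsilon$-scaling [2,11,26], and the threshold argument of push-relabel and auction methods [3,9]; see [28] for recent work. Those algorithms are designed around the two matroids, and we do not improve their running times. What is new is that a rule with one counter per bit, which sees only feasibility and objective values, carries out such a computation by itself. Our hard instance is a multigraph variant of those in [12,25].

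Section 2 introduces the problem and the mixed strategies. Section 3 analyzes fair selection, Section 4 adds costs, and Section 5 treats the Pareto front. Section 6 concludes.

## 2 Preliminaries

We identify $x\in\{0,1\}^n$ with a subset of $E=\{1,\dots,n\}$. We write $\bar x=E\setminus x$, and $x+e$, $x-e$ and $x\oplus e$ for adding, removing and flipping $e$. For $u:E\to\mathbb R$, let $u(x)=\sum_{e\in x}u(e)$. All objectives are maximized.

**Definition 1 (Domination).** *A solution* weakly dominates *another if it is at least as good in every objective. It* dominates *the other if, in addition, it is better in some objective. The* Pareto front *is the set of objective vectors of the feasible solutions that no feasible solution dominates.*

We use standard matroid notions (rank, span, circuit, contraction, truncation, direct sum and dual) and two standard facts [27].

- A base has minimum weight if and only if no single exchange lowers its weight.
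- For bases $I,J$ and $e\in I\setminus J$, there is $g\in J\setminus I$ such that $I-e+g$ and $J+e-g$ are both bases (symmetric exchange).

**Definition 2 (Matroid Intersection).** *Let $M$ be a matroid on $E$. A solution is* feasible *if it is independent in $M$. Infeasible solutions are always rejected.*

1. *In the problem MI, we maximize the rank $r(x)$ in a second matroid $N$ on $E$. The optimum $\nu$ is the largest size of a common independent set of $M$ and $N$.*
2. *In the problem MOMI, $E$ is partitioned into groups $E_1,\dots,E_d$, and $r_j(x)$ is the rank of $x\cap E_j$ in a matroid $N_j$ on $E_j$. Given costs $w:E\to\{1,\dots,W\}$, we maximize $(r_1(x),\dots,r_d(x),-w(x))$.*

For example, let $E$ be the edge set of a bipartite graph, let $M$ allow at most one edge at each left vertex, and let $r$ count the covered right vertices. Then MI is bipartite matching. If the right vertices are divided into $d$ classes, MOMI asks for all optimal trade-offs between the number served in each class and the total cost. Already for $d=1$, this contains the assignment problem. Taking $M$ to be a graphic matroid and letting $r$ count the heads of the chosen arcs gives minimum cost arborescences.

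As is usual for subset selection [23], all algorithms start from $0^n$. The running time is the number of evaluations until the population represents the whole Pareto front. Algorithm 1 describes the class against which we compare.

**Algorithm 1** GSEMO$_{mix}$

1. $P\leftarrow\{0^n\}$
2. **repeat**
3. &emsp;[Selection] Choose $x\in P$
4. &emsp;[Mutation] Choose $\rho\in\{0,\dots,n\}$, and draw $y$ uniformly among the points at Hamming distance $\rho$ from $x$
5. &emsp;[Acceptance] Choose one of the following strategies and apply it to $y$, if $y$ is feasible:
   - *elitist:* unless a member of $P$ dominates $y$, delete the members that $y$ weakly dominates and insert $y$
   - *strict elitist:* the same, but also reject $y$ if a member has the same objective vector

The three choices may be randomized, and may depend arbitrarily on the instance and on the history of the run. The only restriction is that the choice in line 5 depends on $y$ only through its objective vector.

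Every unary unbiased mutation operator is a mixture of the operators in line 4 [7]. Thus GSEMO$_{mix}$ includes all the pure and mixed strategies of [22], as well as the elitist learning methods of [6,16,20], when they are started from $0^n$.

## 3 Mixing Mutation Operators by Fairness

In this section, the low-level heuristics are the $n$ operators "flip bit $e$". We consider MI, so the population is a single solution $x$. A flip is *acceptable* if $x\oplus e$ is feasible and $r(x\oplus e)\ge r(x)$, which is elitist acceptance. There are two simple selection methods.

- **Random selection:** Choose $e$ uniformly at random. This is one-bit mutation, and is a special case of GSEMO$_{mix}$.
- **Fair selection:** Let $c(e)$ be the number of times that bit $e$ has been flipped in the current solution. Apply an acceptable flip with the smallest $c(e)$, breaking ties arbitrarily. Stop if no flip is acceptable.

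We denote the second algorithm by GSEMO$_{fair}$. It has no parameters, and each iteration costs at most $n$ evaluations. The lower bounds use the following instance.

**Definition 3 ($G_{m,h}$).** *The bipartite multigraph $G_{m,h}$ has left vertices $u_1,\dots,u_m$ and right vertices $v_1,\dots,v_m$. For $1\le i\le m$, it has one* thin *edge $\ell_i=u_iv_i$. For $2\le i\le m$, it has $h$ parallel* bundle *edges $u_iv_{i-1}$. Feasible solutions have at most one edge at each left vertex, and $r$ counts the covered right vertices.*

Here $n=m+(m-1)h$. The only feasible solution with $r=m$ is $\{\ell_1,\dots,\ell_m\}$.

Theorem 1 shows that every mixed strategy fails on this graph. Unbiased mutation prefers bundle edges because they are numerous, and this pushes the search away from the optimum. Theorem 2 shows that fair selection succeeds on every instance. When all rarely flipped bits are blocked, the counters certify that the current solution is nearly optimal.

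**Lemma 1.** *Fix a feasible parent $x$ on $G_{m,h}$ and a radius $\rho$. Let $J\subseteq\{2,\dots,m\}$ satisfy $\ell_i\notin x$ for all $i\in J$. At most a fraction $(h-1)^{-|J|}$ of the feasible offspring contain all $\ell_i$ with $i\in J$.*

*Proof.* In such an offspring, replace each $\ell_i$ with $i\in J$ by one of the at least $h-1$ bundle edges at $u_i$ that are not in $x$. This preserves feasibility and the distance from $x$. The result determines both the original offspring and the replacements. □

**Theorem 1.** *Let $4\mid m$ and $h=m^8$. On MI for $G_{m,h}$, the running time of every GSEMO$_{mix}$ is $2^{\Omega(n^{1/9})}$ with probability $1-O(n^{-1/9})$.*

*Proof.* We have $n=\Theta(m^9)$ and may assume that $m$ is large. A feasible offspring is *improving* if its rank exceeds $r(x)$, and *neutral* if its rank equals $r(x)$. Improving offspring are always accepted. We divide the run into two phases.

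*Phase 1: $r(x)<m-1$.* Suppose that $x$ contains none of $\ell_2,\dots,\ell_m$. Among $u_2,\dots,u_m$, let $a$ vertices be empty and let $b$ carry a bundle edge. One of $v_1,\dots,v_{m-1}$ is uncovered, so some empty vertex $u^*$ has bundle edges whose addition improves $x$. Fix $\rho\ge1$, and suppose that there are $Q>0$ feasible offspring. Then $\rho\le a+2b+1$.

A feasible offspring has *type* $(i,t)$ if it puts bundle edges at $i$ empty vertices and exchanges the bundle edge for a parallel one at $t$ vertices. Its other $k=\rho-i-2t$ flips concern thin edges or edges of $x$. Hence at most $T(i,t)(2m)^k$ offspring have this type, where

$$T(i,t)=\binom ai\binom bt h^i(h-1)^t .$$

Put $i_0=\min\{\rho,a\}$, $t_0=\lfloor(\rho-i_0)/2\rfloor\le b$ and $k_0=\rho-i_0-2t_0\in\{0,1\}$. There are $T(i_0,t_0)$ feasible offspring of type $(i_0,t_0)$ whose other flip, if there is one, is $\ell_1$. Those that fill $u^*$ are improving: if $\rho\le a$ they only add edges, and otherwise they cover $v_1,\dots,v_{m-1}$. So at least $T(i_0,t_0)/m$ offspring are improving.

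For any type $(i,t)$, the integer $\kappa=i_0+t_0-i-t$ satisfies $2\kappa=(i_0-i)+k-k_0$. Since $i\le i_0$, we obtain

$$\kappa\ge0,\qquad (i_0-i)+k\le2\kappa+1,\qquad |t-t_0|=|i_0-i-\kappa|\le\kappa+1 .$$

Adjacent binomial coefficients in $T$ differ by a factor of at most $m$. Therefore

$$T(i,t)(2m)^k\le(2m)^{3\kappa+2}(h-1)^{-\kappa}\,T(i_0,t_0)\le4m^2\,T(i_0,t_0).$$

There are at most $m^2$ types, so at least $Q/(4m^5)$ offspring are improving.

By Lemma 1, at most $Qm/(h-1)$ feasible offspring contain one of $\ell_2,\dots,\ell_m$. In each iteration, generating such an offspring is thus at most $4m^6/(h-1)$ times as likely as an improvement. There are at most $m$ improvements. Hence, with probability at least $1-4m^7/(h-1)=1-O(1/m)$, no such offspring is generated in Phase 1.

*Phase 2: $r(x)=m-1$.* We first describe the feasible solutions of rank $m-1$. Let $v_q$ be the uncovered vertex. Covering $v_m,v_{m-1},\dots,v_{q+1}$ forces the edges $\ell_m,\dots,\ell_{q+1}$. The other thin edges form a prefix $\ell_1,\dots,\ell_j$ with $0\le j<q$, since $\ell_i$ with $2\le i<q$ forces $\ell_{i-1}$. The vertices $u_{j+2},\dots,u_q$ carry bundle edges, and $u_{j+1}$ is empty or carries a bundle edge.

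Define the *coordinates*

$$s_1=2j-[\,u_{j+1}\text{ carries a bundle edge}\,],\qquad s_2=2(m-q).$$

Then $\ell_i$ is present exactly when $i\le\lceil s_1/2\rceil$ or $i>m-s_2/2$. The vertex $u_i$ carries a bundle edge exactly when $\lfloor s_1/2\rfloor+2\le i\le m-s_2/2$. Conversely, all $s_1,s_2\ge0$ with $s_2$ even and $s_1+s_2\le2m-2$ occur, with arbitrary choices of the bundle edges. If Phase 1 went as described, Phase 2 starts with $s_1\le2$ and $s_2=0$.

Let $K=m/4$, and suppose that $s_1,s_2<3K$. Call an offspring a *jump* if it is optimal, or if it is neutral and increases a coordinate by at least $K$. A jump contains one of two fixed sets, each consisting of at least $K/2-2$ thin edges outside $x+\ell_1$. By Lemma 1, a jump has probability at most $2(h-1)^{2-K/2}$.

Every other neutral offspring has both coordinates below $m$. The number of offspring with prescribed coordinates $s_1',s_2'<m$ is

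$$\binom{b'}{t}(h-1)^t h^{g},\qquad\text{where } 2t=\rho-|s_1'-s_1|-|s_2'-s_2| . \tag{1}$$

Here $b'$ vertices carry a bundle edge in both parent and offspring, and $g$ vertices carry one only in the offspring. The number is zero unless $t$ is a nonnegative integer.

Let $s$ be either coordinate, and suppose that $s\ge K$. Fix the new value of the other coordinate. For $1\le D<K$ (with $D$ even if $s=s_2$), compare the new values $s+D$ and $s-D$. In (1), passing from $s+D$ to $s-D$ leaves $t$ unchanged, does not decrease $b'$, and increases $g$ by

$$\gamma=\lfloor s/2\rfloor-\lfloor(s-D)/2\rfloor .$$

So the decrease is at least $h^\gamma$ times as likely as the increase.

Define $\varphi(s)=\sum_{i=0}^{s-1}2^{\lfloor i/2\rfloor}$. We claim that

$$\varphi(s+D)-\varphi(s)\le h^\gamma\big(\varphi(s)-\varphi(s-D)\big).$$

If $\gamma=0$, then $D=1$ and $s$ is odd, and the two differences are equal. Otherwise $\gamma\ge\max\{1,\lfloor D/2\rfloor\}$, and the ratio of the differences is at most $2^{\lceil D/2\rceil}\le4^\gamma\le h^\gamma$. This proves the claim.

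The acceptance decision treats all neutral offspring alike. Hence offspring other than jumps contribute a nonpositive expected change of $\varphi(s)$ when $s\ge K$. When $s<K$, they contribute at most $\varphi(2K)$.

Freeze the process just before the first jump, or as soon as a coordinate reaches $3K$. After $\tau$ iterations, $\mathbb E[\varphi(s)]\le(\tau+1)\varphi(2K)$. We have $\varphi(2K)\le2^{K+1}$ and $\varphi(3K)\ge2^{3K/2-1}$. By Markov's inequality and a union bound, the process is frozen within $\tau$ iterations with probability at most

$$2(\tau+1)2^{2-K/2}+2\tau(h-1)^{2-K/2}.$$

For $\tau=\lfloor2^{K/4}\rfloor$, this is $2^{-\Omega(m)}$. The optimum is not found before the process is frozen, so the theorem follows. □

**Theorem 2.** *On every instance of MI, and for every integer $q\ge1$, GSEMO$_{fair}$ reaches $r(x)\ge\frac{q}{q+1}\nu$ within $2qn$ iterations. It reaches $r(x)=\nu$ within $2\nu n$ iterations, so its running time is $O(\nu n^2)$.*

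*Proof.* Adding $e$ is acceptable exactly when $x+e$ is independent in $M$. Removing $e$ is acceptable exactly when $e$ lies in a circuit of $N$ contained in $x$. Since the run starts from $0^n$, we have $e\in x$ exactly when $c(e)$ is odd.

For $t\ge1$, let $H_t=\{e: c(e)\ge t\}$ and $L_t=E\setminus H_t$. We prove two invariants.

- (I1) For even $t$, the set $x\cap H_t$ is independent in the contraction $M/L_t$.
- (I2) For odd $t$, the set $x\cap H_t$ spans $H_t$ in $N$.

Both hold initially, because $H_t$ is empty. Consider a flip of $e$, with $c(e)$ taken before the flip. If $c(e)<t-1$, the sets in the invariant for $t$ do not change.

For (I1), if $c(e)=t-1$, then $e$ is removed. The set $x\cap H_t$ stays the same and $L_t$ shrinks, which preserves independence. A removal with $c(e)\ge t$ also preserves it. If $e$ is added with $c(e)\ge t$, then by fairness no element of $L_t$ could be added. Thus $L_t\subseteq\mathrm{span}_M(x)$, while $e\notin\mathrm{span}_M(x)$. So $(x\cap H_t)+e$ is independent in $M/L_t$.

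For (I2), if $c(e)=t-1$, then $e$ is added and enters both $H_t$ and $x\cap H_t$. An addition with $c(e)\ge t$ is also harmless. If $e$ is removed with $c(e)\ge t$, it lies in a circuit $C\subseteq x$ of $N$. Every element of $C$ could be removed, so fairness gives $C\subseteq H_t$. Hence $(x\cap H_t)-e$ still spans $e$.

After at most $2qn$ iterations, there is a time at which no flip in $L_{2q}$ is acceptable. Consider this time, and let $t\in\{2,4,\dots,2q\}$. Since $L_t\subseteq\mathrm{span}_M(x)$, (I1) gives

$$r_M(L_t)=|x|-|x\cap H_t|=|x\cap L_t|,$$

where $r_M$ is the rank in $M$. No element of $x\cap L_{2q}$ lies in a circuit of $N$ contained in $x$. Thus $|x\cap L_{2q}|\le r(x)$, and (I2) gives

$$r(H_t)\le r(H_{t-1})=r(x\cap H_{t-1})=r(x)-|x\cap L_{t-1}| .$$

A common independent set has at most $r_M(L_t)+r(H_t)$ elements. Consequently,

$$\nu\le r(x)+|x\cap(L_t\setminus L_{t-1})| .$$

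The $q$ sets $x\cap(L_t\setminus L_{t-1})$ are disjoint subsets of $x\cap L_{2q}$. The smallest of them gives $\nu\le r(x)+\lfloor r(x)/q\rfloor$, which is the first claim. For $q=\nu$, this inequality excludes $r(x)<\nu$. Finally, $r(x)$ never decreases during the run. □

Random and fair selection use the same operators and the same acceptance strategy. The gap between Theorems 1 and 2 is therefore due to heuristic selection alone.

## 4 Mixing Mutation Operators by Fairness and Cost

In this section, the low-level heuristics are again the one-bit flips. Each flip receives a score with two parts.

- **Cost change:** the change of $w$ caused by the flip.
- **Usage penalty:** a number $p(e)$ that grows whenever the flip is applied.

Acceptance is specified by a set $R$ of solutions. The resulting method is Algorithm 2. With $w=0$ and unit increments, its selection rule is that of Section 3.

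**Algorithm 2** Fair walk

Given a region $R$, a start $x\in R$, costs $w$ and positive increments $\varepsilon_1,\varepsilon_2,\dots$:

1. $p(e)\leftarrow0$ for all $e\in E$
2. **for** $t=1,2,\dots$, as long as some $x\oplus e$ lies in $R$
3. &emsp;Among these $e$, choose any one minimizing the score $w(x\oplus e)-w(x)+p(e)$
4. &emsp;$x\leftarrow x\oplus e$ and $p(e)\leftarrow p(e)+\varepsilon_t$

**Definition 4 (Matroid Region).** *A* matroid region *is a set*

$$R=\{x: x\text{ is independent in }A,\ \bar x\text{ is independent in }B\},$$

*where $A$ and $B$ are matroids on $E$. A* move of $e$ *is a pair $(X,Y)$ of solutions in $R$ with $e\notin X$ and $Y=X+e$. Let $V(e)$ be the minimum of $w(X)+w(Y)$ over all moves of $e$, or $\infty$ if there is none.*

Line 3 minimizes $w(X)+w(Y)+p(e)$ over the moves at the current solution. Theorem 3 shows that it almost minimizes this quantity over all moves in $R$, although there may be exponentially many. The idea is that the single penalty $p$ induces two weight functions, one for each matroid, and the walk stays optimal for both.

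Assume that $0\le w(e)\le W$ for all $e$. Let $\eta(e)$ be the most recent increment of $p(e)$. Before the first flip of $e$, put $\eta(e)=W+w(e)$ if $e\in x$, and $\eta(e)=W-w(e)$ otherwise. For the current solution $x$, define

$$\alpha(e)=p(e)+w(e)-\eta(e)\,[e\in x],\qquad \delta(e)=p(e)-w(e)-\eta(e)\,[e\notin x]. \tag{2}$$

The score of adding $e\notin x$ is $\alpha(e)$, and the score of removing $e\in x$ is $\delta(e)$. Adding $e$ increases $\delta(e)$ and changes no other value of $\alpha$ or $\delta$. Removing $e$ increases $\alpha(e)$ and changes no other value.

For weights $u$, call an independent set $I$ of a matroid *$u$-minimal* if it minimizes $u$ over all independent sets. Call $I$ *nearly $u$-minimal* if $I$ or some independent set $I+g$ is $u$-minimal.

**Lemma 2.** *In any matroid, the following hold.*

(a) *If $I$ is $u$-minimal, $e\in I$, and $u'$ arises from $u$ by increasing $u(e)$, then $I-e$ is nearly $u'$-minimal.*

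(b) *Let $I$ be nearly $u$-minimal and let $\mu\ge0$. If $u(g)\ge\mu$ for all $g\notin I$ with $I+g$ independent, then $I$ is $(u-\mu)$-minimal.*

*Proof.* Add $n$ free dummy elements of weight zero and truncate to rank $n$. The bases of the new matroid are the independent sets of the old one, padded with dummies.

(a) Let $J$ be $u'$-minimal. If $e\in J$, then $I$ is also $u'$-minimal. Otherwise, apply symmetric exchange to the padded sets, obtaining bases $I-e+g$ and $J+e-g$. Since $u(J+e-g)\ge u(I)$, we have $u(I-e+g)\le u(J)$. Neither of the last two sets contains $e$, so $I-e+g$ is $u'$-minimal. Deleting the dummies proves (a).

(b) No addition lowers $u(I)$, so $I$ is $u$-minimal. Single exchanges in the padded matroid correspond to additions, removals and swaps. Subtracting $\mu$ from all original weights does not affect swaps and does not make removals cheaper. By assumption, additions still do not lower the weight. So no single exchange improves $I$. □

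**Theorem 3.** *Consider the fair walk on a matroid region, with $0\le w\le W$ and an arbitrary start. Suppose that a step traverses a move $(X,Y)$ of $e$, in either direction. With all quantities taken just before this step, the following hold.*

(i) *$Y$ minimizes $\alpha$ among the independent sets of $A$ of size $|Y|$, and $\bar X$ minimizes $\delta$ among the independent sets of $B$ of size $|\bar X|$.*

(ii) *For every $g\in E$, we have $w(X)+w(Y)+p(e)\le V(g)+p(g)+\eta(E)$.*

*Proof.* Adding $g$ is acceptable exactly when $x+g$ is independent in $A$. Removing $g$ is acceptable exactly when $\bar x+g$ is independent in $B$. For a number $\theta$, we measure $x$ by $\alpha-\theta$ in $A$, and $\bar x$ by $\delta-\theta$ in $B$.

We maintain $\theta$ so that, before every step, one of $x$ and $\bar x$ is minimal and the other is nearly minimal. Initially, take $\theta=-W$. Then $\alpha-\theta$ is nonnegative and vanishes on $x$, and $\delta-\theta$ is nonnegative and vanishes on $\bar x$. So both sets are minimal.

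We claim that, after possibly increasing $\theta$,

$$Y\text{ is }(\alpha-\theta)\text{-minimal in }A\quad\text{and}\quad\bar X\text{ is }(\delta-\theta)\text{-minimal in }B. \tag{3}$$

Let $\mu$ be the score of the chosen flip.

Suppose first that $\mu\ge\theta$. Every acceptable flip has score at least $\mu$. By Lemma 2(b), both $x$ and $\bar x$ are minimal after $\theta$ is raised to $\mu$. The step enlarges one of them by an element whose shifted weight is zero. This proves (3).

Suppose now that $\mu<\theta$. By symmetry, assume that $\bar x$ is minimal. Then every acceptable removal has score at least $\theta$, so the step is an addition and $X=x$. Its shifted weight is negative, and is the smallest among all possible additions. Since $x$ is nearly minimal, $Y=x+e$ is minimal. This again proves (3).

If the step is an addition, $\alpha$ does not change, so the new solution $Y$ is minimal. Only $\delta(e)$ increases, so the new complement $\bar X-e$ is nearly minimal by Lemma 2(a). Removals are symmetric. The invariant is therefore maintained, and (3) implies (i).

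For (ii), let $(X',Y')$ be any move of $g$. The sets $Y'$ and $\bar X'$ cover $E$ and share only $g$. Their sizes thus sum to $n+1$, as do those of $Y$ and $\bar X$. Adding the two inequalities from (3) cancels $\theta$ and gives

$$\alpha(Y)+\delta(\bar X)\le\alpha(Y')+\delta(\bar X').$$

By (2), the right-hand side is at most $p(E)-w(E)+w(X')+w(Y')+p(g)$. Since $x\subseteq Y$ and $\bar x\subseteq\bar X$, the left-hand side equals $p(E)-w(E)+w(X)+w(Y)+p(e)-\eta(E)$. Minimizing over the moves of $g$ proves (ii). □

## 5 Finding the Pareto Front

In this section, we use the fair walk inside GSEMO to solve MOMI. Write $\mathbf r(x)=(r_1(x),\dots,r_d(x))$, and let $\mathbf 1_j$ be the $j$-th unit vector. Two further components are needed.

- **Fair parent selection:** Each rank vector has a counter recording how often it has been selected, as in fair selection with respect to the objective space [10,22].
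- **Target acceptance:** A walk receives a target $z$ that improves one rank objective of the parent by one. It accepts every feasible solution that falls short of $z$ by no more than the parent does.

The result is Algorithm 3. It knows $n$ and the bound $W$, and otherwise uses only feasibility and objective values.

**Algorithm 3** GSEMO$_{cost}$

1. $P\leftarrow\{0^n\}$ and $\Lambda\leftarrow\lceil\log_2(nW)\rceil+3$
2. **repeat**
3. &emsp;Choose $x\in P$ whose rank vector has been selected least often
4. &emsp;**for** $j=1,\dots,d$
5. &emsp;&emsp;$z\leftarrow\mathbf r(x)+\mathbf 1_j$ and $R\leftarrow\{y\text{ feasible}:\sum_i\max\{0,z_i-r_i(y)\}\le1\}$
6. &emsp;&emsp;Run one fair walk in $R$ from $x$, for phases $i=0,\dots,\Lambda$. Phase $i$ has $6n^2$ steps with increment $W/2^i$
7. &emsp;&emsp;Offer every visited solution to $P$, using elitist acceptance

Penalties are kept between the phases of a walk. Each step costs at most $n$ evaluations.

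Theorem 4 shows that mixed strategies fail even for two objectives, because cheap solutions dominate all intermediate solutions on the way to the last Pareto optimum. Theorem 5 shows that GSEMO$_{cost}$ succeeds on every instance. The idea is that Theorem 3 forces every bit to be used in every phase. Once the increments are small, a walk cannot use every bit without visiting an optimal solution for its target.

**Theorem 4.** *Consider MOMI with $d=1$ on $G_{m,h}$ with $h=m^3$, where bundle edges cost $1$ and thin edges cost $m$. The running time of every GSEMO$_{mix}$ is $2^{\Omega(n^{1/4})}$ with probability $1-O(n^{-1/4})$.*

*Proof.* Here $n=\Theta(m^4)$, and the perfect matching is Pareto optimal. Suppose that no member of $P$ has a thin edge, and that the largest rank in $P$ is $k\le m-2$. All members cost less than $m$. So a feasible offspring with a thin edge is accepted only if its rank exceeds $k$.

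Every feasible offspring of rank above $k$ is accepted. Call it *good* if it has no thin edge, or if it consists of $\ell_1$ and $m-1$ bundle edges. Otherwise call it *bad*.

Fix the parent $x$ and the radius. We transform a bad offspring $y$ as follows.

- Replace each $\ell_i\in y$ with $i\ge2$ by a bundle edge at $u_i$ that is not in $x$.
- If $\ell_1\in y$ and $|y|<m$, replace $\ell_1$ by a bundle edge that is not in $x$, at the first left vertex unused by $y$.

The result is feasible and has the same distance from $x$. Its rank is $|y|\ge r(y)$ if $|y|<m$, and $m-1$ otherwise. Hence it is a good offspring.

A bad offspring with $t\ge1$ replaced edges has at least $(h-1)^t$ images. A good offspring has at most $\binom mt(t+1)\le(2m)^t$ preimages with $t$ replaced edges. To see this, specify the inserted edges, and which of them, if any, replaced $\ell_1$. The ratio of bad to good offspring is therefore at most

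$$\sum_{t\ge1}\Big(\frac{2m}{h-1}\Big)^t=O(m^{-2}).$$

The largest rank increases at most $m$ times. So, with probability $1-O(1/m)$, no bad offspring appears up to and including the iteration in which rank $m-1$ is reached.

From then on, $P$ contains a solution of rank at least $m-1$ and cost less than $2m$. Until the perfect matching is found, every member of $P$ thus has at most one thin edge. By Lemma 1, each iteration creates the perfect matching with probability at most $(h-1)^{-(m-2)}$. A union bound over $(h-1)^{m-3}$ iterations completes the proof. □

Call $z\in\mathbb N_0^d$ *achievable* if some feasible $y$ satisfies $\mathbf r(y)\ge z$, and let $\mathrm{opt}(z)$ be the least cost of such a solution. Costs are positive, so a minimizer has rank vector exactly $z$, and $\mathrm{opt}$ is strictly increasing in each coordinate. Hence the Pareto front is

$$F=\{(z,-\mathrm{opt}(z)): z\text{ is achievable}\}.$$

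**Lemma 3.** *If the target $z$ in line 5 is achievable, then the walk in line 6 visits a solution with objective vector $(z,-\mathrm{opt}(z))$.*

*Proof.* Let $k=\sum_iz_i$. Let $N$ be the direct sum of the matroids $N_i$, each truncated to rank $z_i$, and let $r_N$ be its rank function. Then $N$ has rank $k$, and $R$ consists of the feasible $y$ with $r_N(y)\ge k-1$. This is a matroid region, with $A=M$ and with $B$ the dual of the truncation of $N$ to rank $k-1$.

The common independent sets of $M$ and $N$ of size $k$ have rank vector $z$, and their least cost is $\mathrm{opt}(z)$. Let $Z$ be a cheapest one. Loops of $M$ are never flipped, so we delete them. Below, $n$ is needed only as an upper bound on $|E|$.

Every $e$ has a move. Indeed, extend $\{e\}$ by elements of $Z$ to an independent set $Y$ of $M$ of size $k$. Then $Y-e\subseteq Z$, so $(Y-e,Y)$ is a move of $e$. In particular, $0\le V(e)\le2nW$.

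The walk does not stop early. Its start $x$ has $r_N(x)=k-1$. It can be extended from $Z$ if $|x|=k-1$, and it has a removable element otherwise. After the first step, the previous flip can always be undone.

*Step 1: Every bit is flipped in every phase.* Put $\Phi=V+p$. By Theorem 3(ii), a bit $e$ is flipped only when

$$\Phi(e)\le\min\Phi+\eta(E). \tag{4}$$

We show by induction that a phase with increment $\varepsilon$ starts with

$$\eta(e)\le2\varepsilon\text{ for all }e,\qquad\max\Phi-\min\Phi\le(4n+2)\varepsilon. \tag{5}$$

This holds for the first phase, where $\varepsilon=W$. Given (5), we have $\eta(E)\le2n\varepsilon$ throughout the phase.

Fix a bit $g$. As long as $g$ has not been flipped in this phase, (4) and (5) allow another bit $e$ to be flipped only when $\Phi(e)$ exceeds its value at the start of the phase by at most $(6n+2)\varepsilon$. Each such bit is therefore flipped at most $6n+3$ times. Since $(n-1)(6n+3)<6n^2$, the bit $g$ is flipped during the phase.

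At the end of the phase, $\eta(e)=\varepsilon$ for every $e$. Apply (4) at the last flip of $e$. Since $\min\Phi$ never decreases, we obtain $\Phi(e)\le\min\Phi+(2n+1)\varepsilon$ at the end of the phase. This proves (5) for $\varepsilon/2$.

*Step 2: In the last two phases, the walk alternates between sizes $k-1$ and $k$.* In these phases, $\varepsilon\le1/(4n)$, so $\eta(E)\le1/2$. Apply Theorem 3(ii) with $g=e$. As costs are integers, every traversed move $(X,Y)$ of $e$ satisfies $w(X)+w(Y)=V(e)$.

If $|X|\ge k$, some $b\in X$ satisfies $X-b\in R$. Then $(X-b,Y-b)$ is a cheaper move of $e$, a contradiction. So $|X|=k-1$, and $X$ is independent in $N$. By Theorem 3(i), just before each such step,

$$\begin{aligned}&Y\text{ minimizes }\alpha\text{ among the independent sets of }M\text{ of size }k,\\&X\text{ maximizes }\delta\text{ among the independent sets of }N\text{ of size }k-1.\end{aligned} \tag{6}$$

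*Step 3: A decisive addition occurs.* Let $X_0$ be the first current solution of size $k-1$ in the last two phases, and let $S=\mathrm{span}_N(X_0)$. At that time, choose $g\notin S$ with the largest value of $\delta$, and call this value $\sigma$. Such a $g$ exists because $N$ has rank $k$.

Call a later addition of $e$ *decisive* if $e\notin S$ and $\delta(e)\ge\sigma$ immediately afterwards. By Step 1, $g$ is eventually added, and that addition is decisive.

We claim that, before the first decisive addition, every visited solution of size $k-1$ spans $S$, and the maximum of $\delta$ outside $S$ remains $\delta(g)=\sigma$. Consider a nondecisive addition of $e$ to such a solution $X$, followed by a removal.

- If $e\in S$, the result is an independent subset of $S$ of size $k-1$, so it spans $S$. No value of $\delta$ outside $S$ changes.
- If $e\notin S$, then $X+e$ is independent in $N$, and each of its elements can be removed. For every $b\in X$, the set $X-b+g$ is independent in $N$, so (6) gives $\delta(b)\ge\sigma$. Since $\delta(e)<\sigma$, the walk removes $e$ and returns to $X$.

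This proves the claim.

*Step 4: The first decisive addition gives an optimum.* Let this addition lead from $X$ to $Y=X+e$. Since $e\notin S=\mathrm{span}_N(X)$, the set $Y$ is a common independent set of size $k$. Write $\delta$ and $\delta'$ for the weights before and after the addition. The weights $\alpha$ do not change.

The set $Z$ has an element $b\notin S$, and we choose $b=e$ if $e\in Z$. If $b\ne e$, then $\delta'(b)\le\sigma\le\delta'(e)$. In both cases, (6) gives

$$\delta'(Z)=\delta(Z-b)+\delta'(b)\le\delta(X)+\delta'(e)=\delta'(Y).$$

Also, $\alpha(Y)\le\alpha(Z)$ by (6). Hence $(\alpha-\delta')(Y)\le(\alpha-\delta')(Z)$.

By (2), after the addition, $\alpha-\delta'$ equals $2w-\eta$ on $Y$ and $2w+\eta$ outside $Y$. Therefore

$$2w(Y)\le2w(Z)+\eta(E)\le2w(Z)+\tfrac12 .$$

Integrality gives $w(Y)=w(Z)=\mathrm{opt}(z)$. □

**Theorem 5.** *On every instance of MOMI, GSEMO$_{cost}$ finds the entire Pareto front $F$ within $O(d\,|F|\,n^3\log(nW))$ evaluations, however ties are broken. For $d=1$, this is $O(n^4\log(nW))$.*

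*Proof.* A Pareto optimal vector that has been offered to $P$ stays represented in $P$. Suppose that an iteration starts with part of $F$ missing. Choose a minimal achievable $z$ for which $(z,-\mathrm{opt}(z))$ is missing. Then $z\ne0$, so $P$ contains a solution with rank vector $z-\mathbf 1_j$ for some $j$. This rank vector has never been selected, since otherwise Lemma 3 would have supplied the missing point.

Consequently, as long as the front is incomplete, line 3 selects a rank vector that has never been selected before. There are $|F|$ achievable vectors, so $|F|$ iterations suffice. Each iteration consists of $d$ walks of at most $6n^2(\Lambda+1)$ steps, and each step costs at most $n$ evaluations. For $d=1$, we have $|F|\le n+1$. □

Theorem 5 also applies to the classical bi-objective problem with two linear costs $w_1,w_2:E\to\{1,\dots,W\}$ on the largest common independent sets. The bi-objective assignment problem is an example. Consider the lower-left convex hull of the cost vectors. Each vertex of this hull uniquely minimizes $\lambda_1w_1+\lambda_2w_2$ for some integers $1\le\lambda_1,\lambda_2\le2nW$, obtained by adding integer normals of its two incident edges. Running Algorithm 3 with $d=1$ for each such pair therefore finds all extreme points in time polynomial in $n$ and $W$. This gives, for two matroids, the kind of guarantee proved for one matroid in [5,19].

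## 6 Conclusion

This paper shows that heuristic selection can make a classical problem class tractable for evolutionary search. Fair selection among one-bit flips solves unweighted matroid intersection exactly. Combined with cost information and target acceptance, it finds the entire Pareto front for rank objectives on disjoint groups and one positive linear cost. Elitist GSEMO with unbiased mutation needs exponential time on both problems, however its components are mixed. The reason for the difference is that usage counters accumulate the dual information that specialized algorithms maintain explicitly.

The results have some limits. The lower bounds do not cover crossover or non-elitist acceptance. Since GSEMO$_{cost}$ walks through dominated solutions, only Section 3 isolates the effect of fairness. For two linear costs, we obtain the extreme points rather than the whole front. It remains open whether a comparably simple selection rule solves matching in non-bipartite graphs.
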